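\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm d}

\begin{document}

\title[Elephant-reinforced networks, one spike at a time]
{Elephant-Reinforced Galves--L\"ocherbach Networks, One Spike at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of Papageorgiou's non-explosion and conditional
Wasserstein contraction theorems for infinite Galves--L\"ocherbach networks
with Elephant-reinforced synapses. For Lipschitz firing rates, under
summability conditions on the rates, the synaptic amplitudes and the initial
state, non-explosion reduces to a telescoping product. In a prescribed
reinforcement environment, under the original monotonicity, reset and
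dissipativity conditions, contraction follows by induction on the number of
spikes. Neither proof uses martingales, Dynkin's formula or localization of the
state, and several auxiliary hypotheses become unnecessary.
\end{abstract}

\maketitle

\section{Introduction}

In a network of spiking neurons, the effect of a synapse may depend on the
signals that its target has already received. For an infinite network with such
a memory, one first asks whether the spikes can accumulate in finite time, and
then whether the membrane potentials forget their initial values. This paper
gives elementary proofs of the answers obtained in \cite{P26} for a model of
this kind.

The memory in that model comes from the Elephant Random Walk of Sch\"utz and
Trimper \cite{ST}, each step of which copies or negates a uniformly chosen
earlier step. The neurons are of Galves--L\"ocherbach type \cite{GL}, and the
dynamics is piecewise deterministic in the sense of Davis \cite{Davis}.
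Potentials leak between spikes. A spike sends the firing neuron to zero and
excites or inhibits each of its targets, according to an Elephant walk attached
to that target.

Infinite networks with fixed synaptic weights were treated by Papageorgiou in
\cite{P19}. Non-explosion is derived there from a Foster--Lyapunov inequality,
and Wasserstein contraction from a coupling generator, following Duarte,
L\"ocherbach and Ost \cite{DLO}. The two main results of \cite{P26} carry this
programme over to reinforced synapses. The non-explosion theorem
\cite[Theorem~3.8]{P26} rests on compensated Poisson integrals, truncated
Lyapunov functions, two families of stopping times, Dynkin's formula and
Gronwall's inequality. The contraction theorem \cite[Theorem~5.5]{P26} requires
an extended Dynkin formula, a further localization, and an integrability
estimate with its own hypotheses. A finite variant of the model is studied in
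\cite{NPS}. Its rates are bounded, so comparison with a Poisson process excludes
explosion, and contraction is again obtained through Dynkin's formula.

Our proof of non-explosion (Theorem~\ref{thm:nonexplosion}) starts from a
deterministic observation. Under the standing assumptions of
Section~\ref{sec:model}, the total firing rate after $r$ spikes is at most
$b+rC$, for constants $b$ and $C$, whichever neurons fired and whichever signs
were drawn. There is therefore no need to estimate the mean of a Lyapunov
function. The Laplace transform of the $r$-th spike time is bounded by a
telescoping product, and summing over $r$ bounds the expected number of spikes.

For contraction (Theorem~\ref{thm:contraction}) we keep the coupling and the
structural conditions \eqref{eq:order}--\eqref{eq:rate} of \cite{P26}. One
pathwise inequality covers simultaneous and unmatched spikes. We then condition
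on the first spike and argue by induction. Every expectation in the induction
has a nonnegative integrand, so no integrability has to be checked. In
particular, the leak coefficients need not be bounded, and the weights of the
distance need not be summable or comparable to the Lipschitz constants of the
rates. The other two theorems of \cite{P26}, on the means of the reinforcement
variables and on changes of environment for bounded rates, follow in a few lines
each.

Both devices are classical, and our contribution is to show that they suffice
here. Non-explosion of a counting process whose intensity grows at most linearly
in the number of past jumps can be found in \cite[Example~4.4.5]{Jacobsen}; see
also \cite[Example~3.3]{SH}. Pathwise bounds on potentials in terms of spike
counts were used for finite networks in \cite{DGLP}. Induction on the number of
jumps goes back to Feller's construction of the minimal process \cite{Feller},
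and is a standard way to exploit drift inequalities for pure jump processes
\cite{Chen,Zhang}. The drift inequality of Lemma~\ref{lem:drift} is due to
\cite{P19,P26}. None of these results is assumed below. We use only the basic
properties of Poisson random measures, which are stated where they are needed.

Section~\ref{sec:model} constructs the model, and
Section~\ref{sec:nonexplosion} proves non-explosion. The moment identities are
deduced in Section~\ref{sec:moments}. Section~\ref{sec:contraction} proves
contraction in a common environment, and Section~\ref{sec:stability} treats two
different environments.

\begin{remark}
As in \cite{P26}, the Wasserstein estimates concern the potentials in
deterministic, prescribed environments. No contraction is claimed when the
reinforcement is generated by the network itself. The Replica Mean Field
identity of \cite[Section~7]{P26} is a separate statement under different
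assumptions, and we do not discuss it.
\end{remark}

\section{The reinforced network}
\label{sec:model}

For distinct $k,j\in\mathbb N$, let $w_{kj},v_{kj}\geq0$ be the excitatory and
inhibitory amplitudes from $k$ to $j$, and put
\[
c_{kj}:=\max\{w_{kj},v_{kj}\},
\qquad
\mathcal N_k:=\{j\neq k:c_{kj}>0\}.
\]
The following assumptions are in force throughout. Each $\mathcal N_k$ is
finite. The leak coefficients $a_i$ are nonnegative, and
$g:\mathbb R_+\to\mathbb R_+$ is locally Lipschitz with $g(0)=0$. Each firing
rate $\phi_i:\mathbb R_+\to\mathbb R_+$ is Lipschitz with constant $\ell_i$, and
\begin{equation}
C_0:=\sum_i\phi_i(0)<\infty,
\qquad
C_*:=\sup_k\sum_{j\in\mathcal N_k}\ell_jc_{kj}<\infty.
\label{eq:standing}
\end{equation}
These are the assumptions of \cite[Sections~2 and~3]{P26}, without the condition
$\sum_i\ell_i<\infty$. The potentials take values in
\[
\mathcal X_h:=\{x\in\mathbb R_+^{\mathbb N}:h(x)<\infty\},
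\qquad
h(x):=\sum_i\ell_ix^i.
\]

Between spikes, the potentials follow the flow $\dot x^i=-a_ig(x^i)$, along
which every coordinate is nonnegative and nonincreasing. Neuron $k$ fires at
rate $\phi_k(x^k)$. Its spike draws independent signs
$\varepsilon_j\in\{-1,+1\}$, $j\in\mathcal N_k$, equal to $+1$ with probability
$\theta_j$, and acts by
\[
x^k\mapsto0,
\qquad
x^j\mapsto(x^j+\xi_{kj})_+\quad(j\in\mathcal N_k),
\qquad
\xi_{kj}:=
\begin{cases}
w_{kj},&\varepsilon_j=+1,\\
-v_{kj},&\varepsilon_j=-1.
\end{cases}
\]
The other potentials do not move.

The probabilities $\theta_j$ are read from a reinforcement state
$(N,S)\in\mathbb N_0^{\mathbb N}\times\mathbb Z^{\mathbb N}$. Such a state is
\emph{admissible} if $|S^j|\leq N^j$ and $N^j-S^j$ is even for all $j$, and then
\[
\theta_j:=\frac{1+(2p-1)R_j(N,S)}2,
\qquad
R_j(N,S):=\frac{S^j}{\max\{N^j,1\}},
\]
where $p\in[0,1]$ is the memory parameter. There are two versions of the
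dynamics. In the \emph{endogenous process} $(X_t,N_t,S_t)$, a spike of $k$ at
time $t$ uses $(N_{t-},S_{t-})$ and then adds $(1,\varepsilon_j)$ to $(N^j,S^j)$
for each $j\in\mathcal N_k$. This preserves admissibility. In a
\emph{prescribed environment}, a deterministic admissible c\`adl\`ag path
$\eta=(\eta_t)$ takes the place of $(N,S)$. We then write $\theta_j^\eta(t)$ for
the sign probabilities and $P_{0,t}^\eta$ for the transition kernel of $X$. An
environment given on $[0,T]$ is kept constant after $T$.

\subsection{Construction from a Poisson measure}

Let $\kappa$ be the product of counting measure, Lebesgue measure and the law of
an i.i.d.\ uniform sequence on the space of marks
\[
m=(k,\zeta,U)\in\mathsf M:=\mathbb N\times(0,\infty)\times[0,1]^{\mathbb N}.
\]
Let $\Pi$ be a Poisson measure on $(0,\infty)\times\mathsf M$ with intensity
$\dd t\,\kappa(\dd m)$, independent of the initial state. An atom $(t,m)$ is
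\emph{accepted} if $m\in\mathsf A(X_{t-})$, where
\[
\mathsf A(x):=\{(k,\zeta,U):\zeta\leq\phi_k(x^k)\}.
\]
In that case neuron $k$ fires, with $\varepsilon_j=+1$ exactly when
$U_j\leq\theta_j$. The total firing rate satisfies
\begin{equation}
\kappa(\mathsf A(x))=\sum_k\phi_k(x^k)\leq C_0+h(x).
\label{eq:total-rate}
\end{equation}

We use two standard properties of $\Pi$; see \cite{IW}. First, let
$(\mathsf B_u)_{u>s}$ be a deterministic measurable family of subsets of
$\mathsf M$ with $\sup_u\kappa(\mathsf B_u)<\infty$. The first atom
$(\rho,\mathbf m)$ with $\rho>s$ and $\mathbf m\in\mathsf B_\rho$ has the law
\begin{equation}
\begin{gathered}
\mathbb P(\rho>u)=G(u):=
\exp\Bigl(-\int_s^u\kappa(\mathsf B_\sigma)\,\dd\sigma\Bigr),\\
\mathbb P(\rho\in\dd u,\ \mathbf m\in\dd m)
=G(u)\mathbf 1_{\mathsf B_u}(m)\,\dd u\,\kappa(\dd m),
\end{gathered}
\label{eq:first-atom}
\end{equation}
with $\rho=\infty$ if there is no such atom. Second, $\Pi$ has the strong Markov
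property: seen from a finite stopping time, the later atoms form a copy of $\Pi$
that is independent of the past.

By \eqref{eq:total-rate}, formula \eqref{eq:first-atom} applies to
$\mathsf B_u=\mathsf A(x_u)$ for any flow line $(x_u)$ in $\mathcal X_h$, and it
describes the first spike. A spike changes finitely many coordinates, so the new
state lies in $\mathcal X_h$ and the step can be repeated. The initial state and
$\Pi$ thus determine the spike times $\rho_1\leq\rho_2\leq\cdots$ and a unique
c\`adl\`ag path up to $\tau_\infty:=\lim_r\rho_r$. This is the \emph{minimal
solution}. We set $\rho_0:=0$ and
\[
N^{\mathrm{sp}}[0,T]:=\#\{r\geq1:\rho_r\leq T\}.
\]

\section{Non-explosion}
\label{sec:nonexplosion}

\begin{theorem}
\label{thm:nonexplosion}
Under the assumptions of Section~\ref{sec:model}, fix $X_0\in\mathcal X_h$.
Consider either the endogenous process with admissible $(N_0,S_0)$, or the
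process in a prescribed environment. For all positive numbers
$b\geq C_0+h(X_0)$ and $C\geq C_*$,
\[
\mathbb EN^{\mathrm{sp}}[0,T]\leq\frac bC\,e^{2CT},
\qquad T>0.
\]
In particular $\tau_\infty=\infty$ almost surely, and the minimal solution is
the unique global c\`adl\`ag solution.
\end{theorem}

\begin{proof}
The flow does not increase $h$, and a spike increases it by at most $C$. By
\eqref{eq:total-rate}, the total rate along the flow line issued from
$X_{\rho_r}$ is therefore at most
\[
b_r:=b+rC.
\]
By \eqref{eq:first-atom}, given the past up to $\rho_r<\infty$, the waiting time
$\rho_{r+1}-\rho_r$ stochastically dominates an exponential variable of rate
$b_r$. The Laplace transform of that variable at $2C$ is
$b_r/(b_r+2C)=b_r/b_{r+2}$. With $e^{-\infty}=0$, successive conditioning gives
\[
\mathbb Ee^{-2C\rho_r}
\leq\frac{b_0}{b_2}\cdot\frac{b_1}{b_3}\cdots\frac{b_{r-1}}{b_{r+1}}
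=\frac{b_0b_1}{b_rb_{r+1}}
=\frac{b_0b_1}{C}\Bigl(\frac1{b_r}-\frac1{b_{r+1}}\Bigr).
\]
Hence
\[
\mathbb EN^{\mathrm{sp}}[0,T]
=\sum_{r\geq1}\mathbb P(\rho_r\leq T)
\leq e^{2CT}\sum_{r\geq1}\mathbb Ee^{-2C\rho_r}
\leq\frac bC\,e^{2CT}.
\]
On $\{\tau_\infty\leq T\}$ the count is infinite, so this event is null for
every $T$. The construction of Section~\ref{sec:model} therefore determines the
path at all times.
\end{proof}

\begin{remark}
The proof does not use the law of the signs, so it applies to any
non-anticipating rule for choosing them. The value $2C$ serves only to make the
product telescope.
\end{remark}

\section{First moments of the reinforcement variables}
\label{sec:moments}

This section recovers \cite[Theorem~4.2]{P26} and is not used later. Let
$\Lambda_j(x):=\sum_{k:\,j\in\mathcal N_k}\phi_k(x^k)$ be the rate at which
neuron $j$ receives signals.

\begin{theorem}
\label{thm:moments}
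Consider the endogenous process of Theorem~\ref{thm:nonexplosion}, and suppose
that $\mathbb E(N_0^j+|S_0^j|)<\infty$. For every $t\geq0$,
\begin{align*}
\mathbb EN_t^j&=\mathbb EN_0^j+\int_0^t\mathbb E\Lambda_j(X_u)\,\dd u,\\
\mathbb ES_t^j&=\mathbb ES_0^j
+(2p-1)\int_0^t\mathbb E\bigl[R_j(N_u,S_u)\Lambda_j(X_u)\bigr]\,\dd u.
\end{align*}
The integrals converge absolutely, so both means are locally absolutely
continuous.
\end{theorem}

\begin{proof}
The compensation formula \cite{IW} states that
$\mathbb E\int f\,\dd\Pi=\mathbb E\int f\,\dd u\,\dd\kappa$ for predictable $f$,
provided that $f\geq0$ or $\mathbb E\int|f|\,\dd\Pi<\infty$. Take
\[
f(u,m):=\mathbf 1\{u\leq t,\ j\in\mathcal N_k,\ \zeta\leq\phi_k(X_{u-}^k)\}.
\]
Then $N_t^j-N_0^j=\int f\,\dd\Pi\leq N^{\mathrm{sp}}[0,t]$, which has finite
mean, and $S_t^j-S_0^j=\int\varepsilon_jf\,\dd\Pi$. For $u\leq t$ we have
$\int f\,\dd\kappa=\Lambda_j(X_{u-})$, and the average of $\varepsilon_j$ over
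$U$ is $(2p-1)R_j(N_{u-},S_{u-})$. Apply the formula to $f$ and to
$\varepsilon_jf$. Left limits do not affect the time integrals.
\end{proof}

\section{Wasserstein contraction in a prescribed environment}
\label{sec:contraction}

Fix $T>0$ and positive weights $(q_i)$, and put
\[
H(x,y):=\sum_iq_i|x^i-y^i|\in[0,\infty],
\qquad
c_k:=\sum_{j\in\mathcal N_k}q_jc_{kj}.
\]
For probability measures $\mu,\nu$ on $\mathcal X_h$, let $W_{1,H}(\mu,\nu)$ be
the infimum of $\int H\,\dd\pi$ over their couplings $\pi$. Assume that there is
$k_1>0$ such that, for all $i$ and all real numbers $0\leq x\leq y$,
\begin{gather}
0\leq\phi_i(y)-\phi_i(x)\leq g(y)-g(x),
\label{eq:order}\\
g(y)-g(x)\geq k_1(y-x),
\label{eq:monotone}\\
x\bigl(\phi_i(y)-\phi_i(x)\bigr)\leq\phi_i(y)(y-x),
\label{eq:reset}
\end{gather}
and that
\begin{equation}
d:=k_1\inf_i\Bigl(a_i-\frac{c_i}{q_i}\Bigr)>0.
\label{eq:rate}
\end{equation}

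Construct $X$ and $\widehat X$ from the same Poisson measure $\Pi$, in
environments $\eta$ and $\widehat\eta$, and set $Z:=(X,\widehat X)$. We allow
$\widehat\eta\neq\eta$ for later use. An \emph{event} is an atom accepted by at
least one copy. At the state $z=(x,y)$, the marks that produce an event form the
set $\mathsf A(z):=\mathsf A(x)\cup\mathsf A(y)$. By \eqref{eq:total-rate}, its
mass is bounded along every flow line. Write $\Psi_u(z,m)$ for the state after
an event with mark $m$ at time $u$.

Put $\gamma_i(z):=|g(x^i)-g(y^i)|$. Along a flow line $z_u=(x_u,y_u)$, the
difference $x_u^i-y_u^i$ keeps its sign, by uniqueness for the scalar equation.
Since $g$ is increasing, $|x_u^i-y_u^i|$ has derivative $-a_i\gamma_i(z_u)$.
Integrating and summing nonnegative terms, we get
\begin{equation}
H(z_u)+\int_s^u\sum_iq_ia_i\gamma_i(z_\sigma)\,\dd\sigma=H(z_s),
\qquad s\leq u.
\label{eq:flow}
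\end{equation}
Thus the flow preserves $E:=\{z\in\mathcal X_h^2:H(z)<\infty\}$, and $H$ is
absolutely continuous along flow lines in $E$. Events preserve $E$ as well,
because they change finitely many coordinates. For measurable
$V:E\to[0,\infty)$, define
\[
\mathcal J_uV(z):=\int_{\mathsf A(z)}
\bigl[V(\Psi_u(z,m))-V(z)\bigr]\,\kappa(\dd m)\in(-\infty,\infty].
\]
We write $\mathbb E_{s,z}$ for expectation when $Z$ starts from $z$ at time $s$.

\begin{lemma}
\label{lem:induction}
Let $(u,z)\mapsto V_u(z)$ be a measurable map from $[0,T]\times E$ to
$[0,\infty)$. Suppose that, along every flow line $(z_u)_{s\leq u\leq T}$ in
$E$, the function $u\mapsto V_u(z_u)$ is absolutely continuous and
\begin{equation}
\frac{\dd}{\dd u}V_u(z_u)+\mathcal J_uV_u(z_u)\leq0
\qquad\text{for almost every }u.
\label{eq:super}
\end{equation}
Then $\mathbb E_{0,z}V_t(Z_t)\leq V_0(z)$ for all $z\in E$ and $t\in[0,T]$.
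\end{lemma}

\begin{proof}
Fix $t$. For $s\leq t$ and $z\in E$, let
\[
F_r(s,z):=\mathbb E_{s,z}
\bigl[V_t(Z_t)\,\mathbf 1\{\text{fewer than $r$ events occur in }(s,t]\}\bigr].
\]
We show by induction that $F_r(s,z)\leq V_s(z)$ for all $s$ and $z$. This holds
for $F_0=0$. Let $(z_u)$ be the flow line with $z_s=z$, and take
$\mathsf B_u=\mathsf A(z_u)$ in \eqref{eq:first-atom}. Conditioning on the first
event gives
\[
F_{r+1}(s,z)=G(t)V_t(z_t)
+\int_s^tG(u)\int_{\mathsf A(z_u)}F_r\bigl(u,\Psi_u(z_u,m)\bigr)
\,\kappa(\dd m)\,\dd u.
\]
By the induction hypothesis and \eqref{eq:super}, the integrand of the outer
integral is, for almost every $u$, at most
\[
G(u)\Bigl[\kappa(\mathsf A(z_u))V_u(z_u)-\frac{\dd}{\dd u}V_u(z_u)\Bigr]
=-\frac{\dd}{\dd u}\bigl[G(u)V_u(z_u)\bigr].
\]
Hence $F_{r+1}(s,z)\leq G(s)V_s(z)=V_s(z)$. By Theorem~\ref{thm:nonexplosion},
each copy spikes finitely often in $(0,t]$. Monotone convergence now gives
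$\mathbb E_{0,z}V_t(Z_t)=\lim_rF_r(0,z)\leq V_0(z)$.
\end{proof}

\begin{lemma}
\label{lem:drift}
If $\widehat\eta=\eta$, then along every flow line in $E$,
\[
\frac{\dd}{\dd u}H(z_u)+\mathcal J_uH(z_u)\leq-d\,H(z_u)
\qquad\text{for almost every }u.
\]
\end{lemma}

\begin{proof}
Fix $z=(x,y)\in E$ and a neuron $k$. By symmetry we may suppose that
$x^k\leq y^k$, so that $\alpha:=\phi_k(x^k)\leq\beta:=\phi_k(y^k)$. A mark
$m=(k,\zeta,U)$ produces an event when $\zeta\leq\beta$, and then
\begin{equation}
H(\Psi_u(z,m))-H(z)
\leq-q_k(y^k-x^k)+\mathbf 1_{\{\zeta>\alpha\}}(q_kx^k+c_k).
\label{eq:event}
\end{equation}
Indeed, if $\zeta\leq\alpha$, both copies reset neuron $k$ and apply the same
$1$-Lipschitz map $(\,\cdot+\xi_{kj})_+$ to each target $j$. If $\zeta>\alpha$,
only the second copy fires, so the gap at $k$ becomes $x^k$ and the gap at each
target $j$ grows by at most $c_{kj}$.

The integral of the right-hand side of \eqref{eq:event} over
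$\zeta\in(0,\beta]$ is
\[
q_k\bigl[x^k(\beta-\alpha)-\beta(y^k-x^k)\bigr]+c_k(\beta-\alpha)
\leq c_k\gamma_k(z),
\]
by \eqref{eq:reset} and \eqref{eq:order}. Thus
$\mathcal J_uH\leq\sum_kc_k\gamma_k$. For almost every $u$ the series in
\eqref{eq:flow} converges, and \eqref{eq:rate} and \eqref{eq:monotone} give
\[
\frac{\dd}{\dd u}H(z_u)+\mathcal J_uH(z_u)
\leq-\sum_k(q_ka_k-c_k)\gamma_k(z_u)\leq-d\,H(z_u).
\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:contraction}
In addition to the assumptions of Section~\ref{sec:model}, assume
\eqref{eq:order}--\eqref{eq:rate}. For every prescribed environment $\eta$ and
all probability measures $\mu,\nu$ on $\mathcal X_h$,
\[
W_{1,H}\bigl(\mu P_{0,t}^\eta,\nu P_{0,t}^\eta\bigr)
\leq e^{-dt}\,W_{1,H}(\mu,\nu),
\qquad0\leq t\leq T.
\]
\end{theorem}

\begin{proof}
Take $\widehat\eta=\eta$. By Lemma~\ref{lem:drift}, the function $V_u:=e^{du}H$
satisfies \eqref{eq:super}. Lemma~\ref{lem:induction} yields
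$\mathbb E_{0,z}H(Z_t)\leq e^{-dt}H(z)$ for $z\in E$, and this bound is trivial
when $H(z)=\infty$. If the law of $Z_0$ is a coupling $\pi$ of $\mu$ and $\nu$,
the law of $Z_t$ is a coupling of $\mu P_{0,t}^\eta$ and $\nu P_{0,t}^\eta$.
Integrate the bound against $\pi$ and take the infimum.
\end{proof}

\begin{remark}
In \cite[Theorem~5.5]{P26}, the weights $q_i$ are comparable to $\ell_i$, so the
state space $\{x:\sum_iq_ix^i<\infty\}$ used there equals $\mathcal X_h$.
Theorem~\ref{thm:contraction} therefore contains that result, with the same rate
$d$. We have not used this comparability, the summability of $(q_i)$, the bound
$\sup_ia_i<\infty$, a global Lipschitz bound on $g$, or first moments of $\mu$
and $\nu$.
\end{remark}

\section{Stability under a change of environment}
\label{sec:stability}

Finally, we recover \cite[Theorem~6.3]{P26}. Suppose that
$\phi_k\leq\overline\phi_k$ for finite constants $\overline\phi_k$. For two
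prescribed environments $\eta$ and $\widehat\eta$, set
\[
\mathcal D(u):=\sum_k\overline\phi_k\sum_{j\in\mathcal N_k}
q_j(w_{kj}+v_{kj})\bigl|\theta_j^\eta(u)-\theta_j^{\widehat\eta}(u)\bigr|.
\]

\begin{theorem}
\label{thm:stability}
Under the assumptions of Theorem~\ref{thm:contraction}, suppose that
$\phi_k\leq\overline\phi_k$ for all $k$ and that $\mathcal D$ is integrable on
$[0,T]$. Then, for $0\leq t\leq T$,
\[
W_{1,H}\bigl(\mu P_{0,t}^\eta,\nu P_{0,t}^{\widehat\eta}\bigr)
\leq e^{-dt}\,W_{1,H}(\mu,\nu)+\int_0^te^{-d(t-u)}\mathcal D(u)\,\dd u.
\]
\end{theorem}

\begin{proof}
When both copies fire, their increments $\xi_{kj}$ and $\widehat\xi_{kj}$ may now
differ. The right-hand side of \eqref{eq:event} therefore acquires the term
\[
\mathbf 1_{\{\zeta\leq\alpha\}}\sum_{j\in\mathcal N_k}
q_j|\xi_{kj}-\widehat\xi_{kj}|.
\]
The two increments differ by $w_{kj}+v_{kj}$ when $U_j$ lies between
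$\theta_j^\eta(u)$ and $\theta_j^{\widehat\eta}(u)$, and agree otherwise. Since
$\alpha\leq\overline\phi_k$, the integral of the new term over all marks is at
most $\mathcal D(u)$. Thus the inequality of Lemma~\ref{lem:drift} holds with
$\mathcal D(u)$ added on the right, and
\[
V_u:=e^{du}H+\int_u^Te^{d\sigma}\mathcal D(\sigma)\,\dd\sigma
\]
satisfies \eqref{eq:super}. Lemma~\ref{lem:induction} gives
\[
e^{dt}\,\mathbb E_{0,z}H(Z_t)\leq H(z)+\int_0^te^{du}\mathcal D(u)\,\dd u.
\]
Integrate against a coupling of $\mu$ and $\nu$ and take the infimum, as before.
\end{proof}

\end{document}
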